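\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{Score Operator Newton Transport on Large Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score operator Newton (SCONE) transport constructs a map from a source to a target by solving one linear elliptic PDE per step. Its convergence theory requires a small score error, summed over all $d$ coordinates. We ask when it is enough for the error to be small in each coordinate, with a tolerance independent of $d$. For finite-range Gibbs measures with circle-valued spins, we show that this holds for a target and its conditionals exactly when they satisfy a uniform Poincar\'e inequality. The undamped iteration then converges quadratically. From an explicit source, $\lceil\log_2\log_2(d/\eta)\rceil$ steps give the target density within a factor $e^{\pm\eta}$ everywhere. Without the inequality, no such tolerance makes even the first step a diffeomorphism. The same condition is equivalent to the existence of dimension-free bi-Lipschitz transports from the uniform measure.
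\end{abstract}

\section{Introduction}

Many high-dimensional distributions in spatial statistics and lattice field theory consist of a large number of variables, each interacting with a few neighbors. Densities are a poor way to compare such distributions. If every interaction is changed slightly, the relative entropy typically grows in proportion to the number $d$ of variables, and the two measures become nearly singular. The scores behave much better, since each component of $\nabla\log\rho$ changes by a small amount that does not depend on $d$.

The SCONE method of \citet{csm} is written entirely in terms of scores. It seeks a transport map by applying a Newton iteration to the difference between the transported source score and the target score. Its authors give a convergence theorem for sources in a neighborhood of the target. The size of this neighborhood is not quantified, and it is measured in a H\"older norm that sums the squares of the $d$ components. In that norm, the slight change above has size of order $\sqrt d$.

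This paper asks whether the iteration inherits the good scaling of the score. \emph{When does SCONE converge from every source whose score is close to the target score coordinate by coordinate, with a tolerance independent of $d$?} From such a source, a single step can move samples a distance of order $\sqrt d$, and the terms dropped by the linearization can change the density by a factor exponential in $d$.

We answer the question for lattice models with circle-valued spins.
\begin{itemize}
\item The basin is independent of $d$ \emph{if and only if} the model satisfies a uniform Poincar\'e inequality, that is, in the strong mixing regime. No convexity or smallness of the interaction is assumed. If the first step is always a diffeomorphism on some ball of fixed radius, then the whole iteration converges quadratically on such a ball.
\item The basin contains a source that can be sampled directly, using integrals of bounded dimension. This turns the local theorem into a sampling procedure with $\lceil\log_2\log_2(d/\eta)\rceil$ linear solves.
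\item The uniform Poincar\'e inequality is also equivalent to the existence of exponentially local, uniformly bi-Lipschitz transports from the uniform measure. Lipschitz maps are a standard way to prove functional inequalities. For these models the implication can be reversed.
\end{itemize}
All results concern the iteration with exact PDE solves.

\section{Score matching per coordinate}
\label{sec:setting}

Let $\T=\mathbb{R}/\Z$, let $\Lambda\subset\Z^D$ be finite, and put $d=|\Lambda|$. Distances between sites $i,j\in\Z^D$ are taken in the maximum norm. Functions on $\T^\Lambda$ are viewed as periodic functions on $\mathbb{R}^\Lambda$, where distances are Euclidean. We write $\lambda$ for the uniform measure on $\T^\Lambda$, and $\nu(F)=\int F\,d\nu$.

\textbf{Lattice models:} Our targets have the form $\nu\propto e^{-H}dx$, with $H$ smooth and score $q=-\nabla H$. We assume that
\begin{equation}\label{eq:local}
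\begin{gathered}
\partial_i\partial_jH=0\quad\text{whenever }|i-j|>r,\\
\text{all partial derivatives of $H$ of orders $1$ to $5$ are bounded by }M.
\end{gathered}
\end{equation}
For $W\subset\Lambda$, let $\nu_W^x$ be the conditional law of the coordinates in $W$ when the others equal those of $x$. It again satisfies \eqref{eq:local}. A \emph{model} is a collection $\cF$ of targets, on sets $\Lambda$ of any size and with common $D,r,M$, that is closed under this conditioning. The finite-volume Gibbs measures of the XY model at a fixed temperature, with all boundary conditions, are an example. Translation invariance is not required.

\textbf{The Newton iteration:} A \emph{source} is a probability measure $\mu$ with a smooth positive density, and $p$ denotes its score. It need not satisfy \eqref{eq:local}. Let $\cP=\Delta+q\cdot\nabla$. Starting from $\mu_0=\mu$ and $T_0=\Id$, SCONE computes
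\begin{equation}\label{eq:scone}
\begin{gathered}
f_n=\log\frac{d\mu_n}{d\nu},\qquad \cP\phi_n=f_n-\nu(f_n),\qquad v_n=\nabla\phi_n,\\
\mu_{n+1}=(\Id+v_n)_\sharp\mu_n,\qquad T_{n+1}=(\Id+v_n)\circ T_n .
\end{gathered}
\end{equation}
If $p_n$ is the score of $\mu_n$, then $\nabla f_n=p_n-q$. The gradient of the PDE in \eqref{eq:scone} is the equation $\mathcal{L}(q)v_n=p_n-q$ of \citet{csm}, and $v_n$ is the gradient solution used in their analysis. On the torus no boundary condition is needed.

\textbf{Norms:} Fix $\gamma=1/2$, and let
\[
\|F\|_{0,\gamma}=\|F\|_\infty+\sup_{x\ne y}\frac{|F(x)-F(y)|}{|x-y|^\gamma}.
\]
This norm is submultiplicative, and $\|F\|_{0,\gamma}\le3\|F\|_\infty+\|\nabla F\|_\infty$. For a tensor field $X$, a vector field $g$ and a rate $a>0$, set
\[
\langle X\rangle_a=\max_{i_1,\dots,i_k}e^{a\diam\{i_1,\dots,i_k\}}\|X_{i_1\dots i_k}\|_{0,\gamma},
\qquad
\|g\|_a=\langle g\rangle_a+\langle\nabla g\rangle_a .
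\]
Thus $\|p-q\|_a$ is small when each $p_i-q_i$ is small and depends weakly on coordinates far from $i$. For matrix fields we also use
\[
[X]_a=\max_i\sum_je^{a|i-j|}\|X_{ij}\|_\infty .
\]
This norm is submultiplicative, and remains so if $\|\cdot\|_\infty$ is replaced by $\|\cdot\|_{0,\gamma}$.

\begin{remark}[Size of a ball]
If $H'$ satisfies \eqref{eq:local} and $\mu\propto e^{-H-\epsilon H'}$, then $\|p-q\|_a\le C|\epsilon|$ with $C$ independent of $d$. A ball of fixed radius therefore allows every interaction to be changed at once. The total variation distance to $\nu$ can then tend to one, as it does for distinct product measures with identical factors.
\end{remark}

\section{The basin of the Newton iteration}

\subsection{Main results}

\begin{theorem}[Characterization]\label{thm:main}
For a model $\cF$, the following are equivalent. In each statement the constants are common to all $\nu\in\cF$.
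\begin{enumerate}
\item[(a)] There is $K$ such that $\Var_\nu(F)\le K\,\nu(|\nabla F|^2)$ for all smooth $F$.
\item[(b)] There are $a,\theta>0$ such that, for every source with $\|p-q\|_{2a}\le\theta$, all maps $\Id+v_n$ are diffeomorphisms and $\|p_n-q\|_a\le2^{-2^n}$.
\item[(c)] There are $a,\theta>0$ such that, for every source with $\|p-q\|_{2a}\le\theta$, the first map $\Id+v_0$ is a diffeomorphism.
\item[(d)] There are $a,C>0$ such that $\nu=\Psi_\sharp\lambda$ for a diffeomorphism $\Psi$ with
\[
|\partial_j\Psi_i|+|\partial_j(\Psi^{-1})_i|\le Ce^{-a|i-j|}.
\]
\item[(e)] There is $C$ such that $\nu$ is the image of $\lambda$ under a $C$-Lipschitz map.
\end{enumerate}
\end{theorem}

The implication from (a) to (b) has the following more precise form.

\begin{theorem}[Quadratic convergence]\label{thm:newton}
Assume (a). There is $a_*>0$, depending only on $D,r,M,K$, with the following property. For each $a\in(0,a_*]$ there is $\theta\in(0,1]$, depending only on these constants and $a$, such that if
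\[
\|p-q\|_{2a}\le\theta\epsilon,\qquad 0<\epsilon\le1/2,
\]
then every $\Id+v_n$ is a diffeomorphism and
\[
\|p_n-q\|_a\le\theta\epsilon^{2^n},\qquad \|f_n\|_\infty\le d\,\epsilon^{2^n}.
\]
The maps $T_n$ converge in $C^2$ to a diffeomorphism $T$ with $T_\sharp\mu=\nu$, and
\[
[\nabla T-I]_a\le4\epsilon,\qquad[\nabla(T^{-1})-I]_a\le4\epsilon .
\]
\end{theorem}

\subsection{A source inside the basin}

For $i\in W\subset\Lambda$, let $\pi_i^W(x)$ be the density at $x_i$ of the $i$th marginal of $\nu_W^x$. It depends only on $x_i$ and $x_{\Lambda\setminus W}$. Fix any total order $\preceq$ on $\Lambda$. For an integer $m\ge0$, define
\[
W_{i,m}=\{j\succeq i:|j-i|\le m\},\qquad \pi_{i,m}(x)=\pi_i^{W_{i,m}}(x^{i,m}),
\]
where $x^{i,m}$ is $x$ with all coordinates farther than $m$ from $i$ set to zero. The function $\pi_{i,m}$ is a probability density in $x_i$, and its other arguments are earlier coordinates near $i$. Hence
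\[
\mu^L(dx)=\prod_{i\in\Lambda}\pi_{i,L}(x)\,dx
\]
is a source. It can be sampled one coordinate at a time, and each factor is a ratio of integrals in at most $(2L+1)^D$ variables. This is a version of the approximation of \citet{vecchia}.

\begin{theorem}[Sampling]\label{thm:source}
Assume (a). There is $L$, depending only on $D,r,M,K$, such that for every $\nu\in\cF$ and $\eta\in(0,1/2]$, SCONE started from $\mu^L$ satisfies
\[
e^{-\eta}\le\frac{d\mu_n}{d\nu}\le e^{\eta}\quad\text{everywhere, whenever } n\ge\log_2\log_2(d/\eta).
\]
\end{theorem}

Appendix~\ref{app:product} shows that, for general sources in the basin, this number of steps cannot be lowered by more than an additive constant.

\subsection{Related work}

\citet{luscher} constructs ``trivializing maps'' for lattice gauge theories by integrating a flow along a tempering path. The velocity solves a Poisson equation for the operator $\cP$ of each intermediate measure. His convergence radius vanishes with the volume, and he leaves uniform locality open. \citet{clt} bound first derivatives of solutions of this Poisson equation independently of dimension, for strongly log-concave targets with sparse or diagonally dominant Hessians. They use these bounds to control marginals by coordinatewise score errors. Proposition~\ref{prop:linear} is an estimate of this type without convexity. It controls four derivatives with an arbitrarily small loss in the decay rate, which is what the Newton iteration needs.

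Dimension-free Lipschitz transports are known under convexity assumptions \citep{caffarelli,km}, for log-Lipschitz perturbations \citep{fms,ce}, and under a multiscale Bakry--\'Emery criterion \citep{shenfeld}. These are sufficient conditions. The perturbative bounds depend on the Euclidean Lipschitz constant of the perturbation, which is typically of order $\sqrt d$ in our setting. For finite spin spaces, \citet{spinka} shows that strong spatial mixing gives finitary codings by independent variables. \citet{sbm} relate Markov structure and orderings to the sparsity of triangular maps. To our knowledge, the equivalence of (a) with each of (b)--(e) is new.

For translation-invariant potentials, \citet{sz} proved that a uniform logarithmic Sobolev inequality is equivalent to the mixing condition of \citet{ds}. Its equivalence with (a) is also classical, and Proposition~\ref{prop:triangular} gives a short proof by transport. The mixing condition holds at high temperature, and at every temperature when $D=1$.

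We borrow several tools. Finite speed of propagation, sweeping over sublattices, and the passage from entropy decay to uniform ergodicity come from the Stroock--Zegarli\'nski theory. The semigroup approach to dimension-free Schauder estimates follows \citet{cdp}. Giving up a little decay at each Newton step is the device of \citet{moser}. The last step of Section~\ref{sec:converse} adapts the argument of \citet{clv} based on spectral independence \citep{alo}. We prove the versions that we use.

\section{Convergence proof}

From now on, $c$ and $C$ are positive constants that may change from line to line. They depend only on $D,r,M$ and the constants in whichever of (a)--(e) is being assumed. Let $P_t=e^{t\cP}$ be the Langevin semigroup of $\nu$.

\subsection{Elliptic estimates}

The first two lemmas use only \eqref{eq:local}. If $u=P_tF$ and $I$ is a list of indices, then
\begin{equation}\label{eq:comm}
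(\partial_t-\cP)\partial_Iu=\sum_{\emptyset\ne J\subset I}\sum_j(\partial_Jq_j)\,\partial_j\partial_{I\setminus J}u,
\end{equation}
where $J$ runs over sublists. The coefficient $\partial_Jq_j$ vanishes unless $J\cup\{j\}$ has diameter at most $r$. We write $|\nabla^ku|^2$ for the sum of the squares of all partial derivatives of order $k$.

\begin{lemma}[Smoothing]\label{lem:smooth}
For $0<t\le1$ and $k=1,2,3$,
\begin{equation}\label{eq:smooth}
\|\nabla^kP_tF\|_\infty\le Ct^{-k/2}\min\{\|F\|_\infty,\;t^{1/4}\|F\|_{0,\gamma}\}.
\end{equation}
For every smooth $u$ and all $i,j$,
\begin{align}
\|u\|_{0,\gamma}&\le C(\|u\|_\infty+\|\cP u\|_\infty),\label{eq:sch1}\\
\|\partial_iu\|_{0,\gamma}+\|\partial_i\partial_ju\|_{0,\gamma}&\le C(\|u\|_\infty+\|\cP u\|_{0,\gamma}).\label{eq:sch2}
\end{align}
\end{lemma}

\begin{proof}
Let $F$ be smooth and $U_k=|\nabla^kP_tF|^2$. For a fixed length $1\le|J|\le3$, the matrix $(\partial_Jq_j)_{J,j}$ has bounded entries, and boundedly many nonzero entries in each row and column. Its Euclidean operator norm is therefore at most $C$. By \eqref{eq:comm},
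\[
(\partial_t-\cP)U_k\le-2U_{k+1}+C\sum_{1\le m\le k}U_m,\qquad0\le k\le3 .
\]
For $l\in\{0,1\}$, the function $V=\sum_{k=l}^3t^{k-l}U_k/(k-l)!$ thus satisfies $(\partial_t-\cP)V\le CV$ for $t\le1$. The maximum principle gives
\[
\|\nabla^kP_tF\|_\infty\le Ct^{(l-k)/2}\|\nabla^lF\|_\infty .
\]
By mollification, this extends to continuous $F$ when $l=0$, and to Lipschitz $F$ when $l=1$. If $\|F\|_{0,\gamma}=1$, then $\tilde F(x)=\inf_y\{F(y)+t^{-1/4}|x-y|\}$ is periodic, $t^{-1/4}$-Lipschitz, and within $t^{1/4}$ of $F$. Applying the two bounds to $F-\tilde F$ and $\tilde F$ completes the proof of \eqref{eq:smooth}.

Now write $u=P_1u-\int_0^1P_t\cP u\,dt$. Then \eqref{eq:smooth} bounds $\|\nabla u\|_\infty$ by the right side of \eqref{eq:sch1}, and $\|\nabla^2u\|_\infty$ by the right side of \eqref{eq:sch2}. The H\"older seminorm of $\partial_i\partial_ju$ is controlled by the cases $k=2,3$, because
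\[
\int_0^1\min\{t^{-3/4},\,|x-y|\,t^{-5/4}\}\,dt\le8|x-y|^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Finite speed]\label{lem:speed}
If $F$ is smooth and depends only on $x_S$, then for $t>0$,
\[
\|\partial_iP_tF\|_\infty\le Ct^{-1/2}e^{Ct-\dist(i,S)}\|F\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $m(t)=\max_ie^{\dist(i,S)}\|\partial_iP_tF\|_\infty$. For $i\in S$, use \eqref{eq:smooth}. For $i\notin S$, use $\partial_iF=0$ and Duhamel's formula for \eqref{eq:comm}. Together these give
\[
m(t)\le C(1+t^{-1/2})\|F\|_\infty+C\int_0^tm(s)\,ds,
\]
and Gronwall's inequality applies.
\end{proof}

\subsection{Existence of a local transport}

\begin{lemma}[Conditional marginals]\label{lem:marg}
For $i\in W\subset\Lambda$, we have $e^{-M}\le\pi_i^W\le e^M$, and all partial derivatives of $\log\pi_i^W$ of order at most $4$ are bounded by $C$. If (a) holds, then also
\[
|\partial_j\log\pi_i^W|\le Ce^{-c|i-j|}\qquad\text{for all }j\in\Lambda .
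\]
\end{lemma}

\begin{proof}
Put $U=W\setminus\{i\}$ and $Z_U=\int e^{-H}dx_U$, so that $\pi_i^W=Z_U/Z_W$. Each partial derivative of $\log Z_U$ of order $1$ to $4$ is zero or a fixed polynomial in $\nu_U^x$-expectations of products of derivatives of $H$. It is therefore bounded, and the same holds for $W$. Since $|\partial_i\log\pi_i^W|=|\nu_U^x(q_i)|\le M$ and $\int\pi_i^Wdx_i=1$, the two-sided bound follows.

For the last claim, only $j\notin W$ with $|i-j|>r$ needs an argument. Let $G(x)=\nu_U^x(q_j)$. Then $\partial_j\log\pi_i^W=G-\nu_W^x(G)$, where the second term averages $G$ over $x_i$ alone. So it suffices to bound
\[
\partial_iG=\Cov_\sigma(q_i,q_j),\qquad\sigma=\nu_U^x .
\]
This vanishes if $U$ is empty. Otherwise $\sigma\in\cF$. Denoting its semigroup by $P^\sigma_t$, we have
\[
\Cov_\sigma(q_i,q_j)=\int_0^t\sigma(\nabla P^\sigma_sq_i\cdot\nabla q_j)\,ds+\Cov_\sigma(P^\sigma_tq_i,q_j).
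\]
By Lemma~\ref{lem:speed} and (a), the absolute value is at most $Ce^{Ct-|i-j|}+M^2e^{-t/K}$. Take $t$ to be a small multiple of $|i-j|$.
\end{proof}

The inverse of a triangular matrix can be large even when its entries decay, because influences accumulate along chains of increasing indices. We prevent this by ordering the sites in boundedly many sparse groups.

\begin{proposition}[Triangular transport]\label{prop:triangular}
Conditions (a), (d) and (e) are equivalent. They imply that all $\nu\in\cF$ satisfy a logarithmic Sobolev inequality with a common constant.
\end{proposition}

\begin{proof}
Assume (a). Color each site by its class in $\Z^D/\ell\Z^D$, with $\ell$ to be chosen. Order $\Lambda$ color by color, and put $\pi_i=\pi_i^{\{j\succeq i\}}$. This is the conditional density of $x_i$ given the earlier coordinates. Define
\[
R_i(x)=\int_0^{x_i}\pi_i(x)\big|_{x_i=s}\,ds .
\]
The map $R$ is triangular, commutes with integer translations, and has $\partial_iR_i=\pi_i>0$. It is thus a diffeomorphism of $\T^\Lambda$. Its Jacobian determinant $\prod_i\pi_i$ is the density of $\nu$, so $R_\sharp\nu=\lambda$.

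Write
\[
\nabla R=\operatorname{diag}(\pi_i)\,(I+X+Y).
\]
Here $X$ holds the off-diagonal entries $(i,j)$ for which $i$ and $j$ have the same color, and $Y$ those for which $j$ has an earlier color. By Lemma~\ref{lem:marg}, these entries are bounded by $Ce^{-c|i-j|}$, with constants independent of $\ell$. With $a=c/2$, we get
\[
[Y]_a\le C,\qquad[X]_a\le C\sum_{k\in\Z^D,\ |k|\ge\ell}e^{-a|k|}\le\frac12,
\]
once $\ell$ is a large enough constant. Then $[(I+X)^{-1}]_a\le2$, and $(I+X)^{-1}$ is block diagonal by color. Consequently $(I+X)^{-1}Y$ is strictly block triangular with at most $\ell^D$ blocks, and
\[
(I+X+Y)^{-1}=\sum_{0\le k<\ell^D}\big(-(I+X)^{-1}Y\big)^k(I+X)^{-1}.
\]
Hence $[\nabla R]_a+[(\nabla R)^{-1}]_a\le C$, and $\Psi=R^{-1}$ satisfies (d).

The Schur test shows that (d) implies (e). The measure $\lambda$ satisfies Poincar\'e and logarithmic Sobolev inequalities with constants independent of $d$, since they hold on the circle and tensorize \citep[Chapters 4 and 5]{bgl}. Under (e), both transfer to $\nu$ with a factor $C^2$.
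\end{proof}

\subsection{Inverting the Newton operator}

In the rest of this section we assume (a).

\begin{lemma}[Decay in space and time]\label{lem:decay}
Let $F$ be smooth and depend only on $x_S$, where $\diam S\le w$. For $t\ge1$,
\begin{align*}
\|\partial_iP_tF\|_\infty&\le C(1+w)^De^{-ct-c\dist(i,S)}\|F\|_\infty,\\
\|\partial_i\partial_jP_tF\|_\infty&\le C(1+w)^De^{-ct-c\dist(i,S)-c\dist(j,S)}\|F\|_\infty .
\end{align*}
\end{lemma}

\begin{proof}
Suppose $\|F\|_\infty=1$. Let $W=\{i\in\Lambda:\dist(i,S)\le\ell\}$ and $\sigma=\nu_W^0$. On functions of $x_W$, the generators of $P_t$ and $P_t^\sigma$ differ by
\[
\sum_{i\in W}\big(q_i(x)-q_i(x_W,0)\big)\partial_i .
\]
Only sites with $\dist(i,S)>\ell-r$ contribute. Duhamel's formula and Lemma~\ref{lem:speed} for $\sigma$ give
\begin{equation}\label{eq:trunc}
\|P_tF-P_t^\sigma F\|_\infty\le C|W|e^{Ct-\ell}.
\end{equation}

Start the diffusion for $\sigma$ at any point. By Girsanov's theorem, its law at time $1$ has relative entropy at most $M^2|W|/4$ with respect to the law of the driftless diffusion. The latter has density at most $C^{|W|}$, while $\sigma$ has density at least $e^{-M|W|}$. The relative entropy at time $1$ with respect to $\sigma$ is therefore at most $C|W|$. It then decays exponentially by Proposition~\ref{prop:triangular}. Pinsker's inequality gives $\osc P_t^\sigma F\le C|W|^{1/2}e^{-ct}$.

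Taking $\ell$ to be a large multiple of $t$ in \eqref{eq:trunc}, we obtain
\[
\osc P_tF\le C(1+w)^De^{-ct}.
\]
This also holds trivially for $t\le1$. Apply \eqref{eq:smooth} to $P_{t-1}F-\nu(F)$. It follows that, for $t\ge1$, all partial derivatives of $P_tF$ of orders $1$ to $3$ obey a bound of the same form. A geometric mean with Lemma~\ref{lem:speed}, giving that lemma a small fixed weight, proves the first claim. For the second, use Landau's inequality
\begin{equation}\label{eq:landau}
\|\partial_ju\|_\infty^2\le4\|u\|_\infty\|\partial_j^2u\|_\infty
\end{equation}
with $u=\partial_iP_tF$, where $i$ is whichever of the two sites is farther from $S$.
\end{proof}

The right side of the Newton equation depends on all coordinates, so we must split it into local pieces. Pieces supported on balls would lose a factor of two in the decay rate at every step. Pieces indexed by bounding boxes lose arbitrarily little.

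\begin{proposition}[Linear estimate]\label{prop:linear}
There is $a_*\in(0,1/2]$ such that the following holds for $0<\delta<a\le2a_*$. If $f$ is smooth and $\cP\phi=f-\nu(f)$, then
\[
\langle\nabla^k\phi\rangle_{a-\delta}\le C\delta^{-C}\|\nabla f\|_a,\qquad1\le k\le4 .
\]
The constant $C$ does not depend on $a$ or $\delta$.
\end{proposition}

\begin{proof}
Suppose $\|\nabla f\|_a=1$. Up to a constant, $\phi=-\int_0^\infty(P_tf-\nu(f))\,dt$.

\emph{Short times.} Let
\[
m(t)=\max_i\|\partial_iP_tf\|_\infty+\max_{i,j}e^{a|i-j|}\|\partial_i\partial_jP_tf\|_\infty .
\]
Duhamel's formula for \eqref{eq:comm} gives $m(t)\le1+C\int_0^tm$. Hence $m(t)\le C$ for $t\le1$.

\emph{Decomposition.} Let $E_S$ denote Lebesgue integration over the coordinates in $S\cap\Lambda$. For a box $Q=\prod_{\alpha=1}^D\{s_\alpha,\dots,t_\alpha\}$, consider its $2D$ faces $\{i\in Q:i_\alpha=s_\alpha\}$ and $\{i\in Q:i_\alpha=t_\alpha\}$. Define
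\[
f_Q=E_{\Z^D\setminus Q}\prod_{\text{faces }\Gamma}(I-E_\Gamma)f .
\]
These commuting projections keep exactly the nonzero Fourier modes for which $Q$ is the smallest box containing the support of the frequency. Thus $f=\lambda(f)+\sum_Qf_Q$, the sum is finite, and $f_Q$ depends only on $x_{Q\cap\Lambda}$.

Let $w=\diam Q$. If $w\ge1$, choose opposite faces $\Gamma,\Gamma'$ at distance $w$. Writing a mixed second difference as a double integral gives
\[
\|(I-E_\Gamma)(I-E_{\Gamma'})f\|_\infty\le\sum_{i\in\Gamma\cap\Lambda}\ \sum_{j\in\Gamma'\cap\Lambda}\|\partial_i\partial_jf\|_\infty .
\]
If $Q=\{i\}$, use $\|(I-E_{\{i\}})f\|_\infty\le\|\partial_if\|_\infty$ instead. In both cases,
\[
\|f_Q\|_\infty\le C(1+w)^{2D}e^{-aw}.
\]

\emph{Long times.} Let $c_0$ be the constant $c$ of Lemma~\ref{lem:decay}, and choose $a_*=\min\{c_0/4,1/2\}$. Since $|i-j|\le\dist(i,Q)+w+\dist(j,Q)$, that lemma yields
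\[
\int_1^\infty\|\partial_i\partial_jP_tf_Q\|_\infty\,dt\le Ce^{-(a-\delta)|i-j|}\,(1+w)^{3D}e^{-\delta w-c_0\dist(i,Q)/2}.
\]
At most $C(1+w+k)^{2D}$ boxes have diameter $w$ and distance $k$ from $i$. So the last factors sum over $Q$ to at most $C\delta^{-C}$. First derivatives are treated in the same way. Writing $v=\nabla\phi$ and $A=\nabla^2\phi$, we have shown that
\begin{equation}\label{eq:sup}
\|v_i\|_\infty\le C\delta^{-C},\qquad\|A_{ij}\|_\infty\le C\delta^{-C}e^{-(a-\delta)|i-j|}.
\end{equation}

\emph{Regularity.} Differentiating the PDE gives
\begin{align*}
\cP v_i&=\partial_if-\sum_k(\partial_iq_k)v_k,\\
\cP A_{ij}&=\partial_i\partial_jf-\sum_k\big((\partial_iq_k)A_{kj}+(\partial_jq_k)A_{ki}+(\partial_i\partial_jq_k)v_k\big).
\end{align*}
By \eqref{eq:local}, the right sides obey the respective bounds in \eqref{eq:sup}, with a larger $C$. Hence \eqref{eq:sch1} upgrades \eqref{eq:sup} to the norm $\|\cdot\|_{0,\gamma}$. The coefficients have bounded H\"older norms, because each depends on boundedly many variables. So
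\[
\|\cP A_{ij}\|_{0,\gamma}\le C\delta^{-C}e^{-(a-\delta)|i-j|},
\]
and \eqref{eq:sch2} gives the same bound for $\partial_kA_{ij}$ and $\partial_k\partial_lA_{ij}$. For a derivative of $\phi$ of order three or four, take $(i,j)$ to be a pair of its indices at maximal distance.
\end{proof}

\subsection{The Newton iteration}

\begin{lemma}[One step]\label{lem:step}
There is $C_1$ with the following property. Let $0<\delta<a\le2a_*$, and suppose that
\[
\kappa:=C_1\delta^{-C_1}\|p-q\|_a\le1 .
\]
Then the Newton map $\Id+v$ is a diffeomorphism, and the new score $p_+$ satisfies
\[
\|p_+-q\|_{a-\delta}\le\kappa\|p-q\|_a .
\]
Moreover, $[\nabla v]_{a-\delta}\le\kappa/2$, and the components of $v,\nabla v,\nabla^2v$ are bounded by $\kappa$.
\end{lemma}

\begin{proof}
Let $v=\nabla\phi$ and $A=\nabla^2\phi$. Proposition~\ref{prop:linear} gives
\[
\langle\nabla^k\phi\rangle_{a-\delta/3}\le\Theta:=C\delta^{-C}\|p-q\|_a,\qquad1\le k\le4 .
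\]
Put $b=a-2\delta/3$. Then
\[
\max_i\sum_je^{b|i-j|}\|A_{ij}\|_{0,\gamma}\le C\delta^{-D}\Theta .
\]
For large $C_1$, both this quantity and $\Theta$ are at most $\kappa/2$. This proves the bounds on $v$.

Since $A$ is symmetric, its operator norm is at most $1/2$. For $0\le s\le1$, the map $\Phi_s=\Id+sv$ is therefore a diffeomorphism, and $\Phi_s^{\pm1}$ are $2$-Lipschitz. Composition with either map at most doubles $\|\cdot\|_{0,\gamma}$. Put $J_s=(I+sA)^{-1}$. The Neumann series and \eqref{eq:local} give
\begin{equation}\label{eq:factors}
\langle J_s\rangle_b+\langle I+sA\rangle_b+\sum_{k=2}^4\langle(\nabla^kH)\circ\Phi_s\rangle_b\le C .
\end{equation}

Let $f$ and $f_+$ be the log density ratios before and after the step. Change of variables and the Newton equation read
\[
f_+\circ\Phi_1=f+H\circ\Phi_1-H-\log\det(I+A),\qquad f=\nu(f)+\operatorname{tr}A-\nabla H\cdot v .
\]
Apply Taylor's formula to $s\mapsto H\circ\Phi_s-\log\det(I+sA)$. The linear terms cancel, leaving $f_+\circ\Phi_1=\nu(f)+B$, where
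\begin{equation}\label{eq:B}
B=\int_0^1(1-s)\Big(\operatorname{tr}(J_sAJ_sA)+v\cdot\big((\nabla^2H)\circ\Phi_s\big)v\Big)ds .
\end{equation}
It follows that
\begin{equation}\label{eq:newscore}
(p_+-q)\circ\Phi_1=J_1\nabla B,\qquad\big(\nabla(p_+-q)\big)\circ\Phi_1=\nabla(J_1\nabla B)\,J_1 .
\end{equation}

The scalar $B$ can be of order $d$, but each of its partial derivatives is small. To see this, consider a product of tensors $X^{(1)},\dots,X^{(m)}$ summed over repeated indices. Call the result $Z$ \emph{connected} if any two factors are joined by a chain of shared indices. In that case the diameter of the set of all indices is at most the sum of the diameters for the individual factors. If $Z$ has a free index, we can spend $\delta/3$ of the rate on summing the other indices around it. Thus
\begin{equation}\label{eq:contract}
\langle Z\rangle_{b-\delta/3}\le C\delta^{-C}\prod_{l=1}^m\langle X^{(l)}\rangle_b,
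\end{equation}
where $C$ depends only on $D$ and the number of indices.

Both terms in \eqref{eq:B} are connected and have two factors of the form $\nabla^k\phi$. Differentiation preserves connectedness and does not reduce the number of such factors, since
\[
\partial_iJ_s=-sJ_s(\partial_iA)J_s,\qquad
\partial_i(G\circ\Phi_s)=\sum_j\big((\partial_jG)\circ\Phi_s\big)(I+sA)_{ji}.
\]
So each right side in \eqref{eq:newscore} is an integral of a bounded number of connected terms with a free index. Every term has at least two factors $\nabla^k\phi$ with $1\le k\le4$, and its other factors appear in \eqref{eq:factors}. Since $\Theta\le1$, estimate \eqref{eq:contract} and composition with $\Phi_1^{-1}$ give
\[
\|p_+-q\|_{a-\delta}\le C\delta^{-C}\Theta^2 .
\]
This is at most $\kappa\|p-q\|_a$ when $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
Let $a_n=a(1+2^{-n})$ and $\delta_n=a_n-a_{n+1}=a2^{-n-1}$. Choose $N\ge1$ such that $C_1\delta_n^{-C_1}\le N^{n+1}$ for all $n\ge0$. Put
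\[
\theta=N^{-2},\qquad z_n=N^{n+2}\|p_n-q\|_{a_n}.
\]
Then $z_0\le\epsilon$. Whenever $z_n\le1$, Lemma~\ref{lem:step} applies with $\kappa\le z_n/N$ and gives $z_{n+1}\le z_n^2$. By induction, all steps are diffeomorphisms and $z_n\le\epsilon^{2^n}$. This proves the bound on the scores. The function $f_n$ vanishes somewhere, so
\[
\|f_n\|_\infty\le\sum_i\|\partial_if_n\|_\infty\le d\,\epsilon^{2^n}.
\]

Both $[\nabla v_n]_a$ and $[(I+\nabla v_n)^{-1}-I]_a$ are at most $z_n$, and $\sum_nz_n\le2\epsilon$. By the chain rule and submultiplicativity, both $[\nabla T_n-I]_a$ and $[(\nabla T_n)^{-1}-I]_a$ are at most $e^{2\epsilon}-1\le4\epsilon$.

For fixed $\Lambda$, the norms $\|v_n\|_{C^2}$ are summable. Differentiating $T_{n+1}=T_n+v_n\circ T_n$ twice shows first that $\nabla^2T_n$ is bounded, and then that $(T_n)$ is Cauchy in $C^2$. The maps $T_n$ are uniformly bi-Lipschitz, so the limit $T$ is a diffeomorphism with the stated bounds. Finally, $f_n\to0$ uniformly, which gives $T_\sharp\mu=\nu$.
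\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Let $h_{i,m}=\log\pi_{i,m+1}-\log\pi_{i,m}$. Condition on the coordinates in $W_{i,m+1}\setminus W_{i,m}$. This expresses $\pi_{i,m+1}(x)$ as an average of values $\pi_i^{W_{i,m}}(y)$, where $y$ agrees with $x$ within distance $m$ of $i$. By Lemma~\ref{lem:marg},
\[
\|h_{i,m}\|_\infty\le C\sum_{|j-i|>m}e^{-c|i-j|}\le Ce^{-cm}.
\]
The same lemma bounds the partial derivatives of $h_{i,m}$ up to order $4$. Three applications of \eqref{eq:landau} show that those up to order $3$ are at most $Ce^{-cm}$, with a smaller $c$.

For $m\ge\diam\Lambda$, the product $\prod_i\pi_{i,m}$ is the density of $\nu$. The score $p$ of $\mu^L$ therefore satisfies
\[
p-q=-\sum_{m\ge L}\sum_i\nabla h_{i,m}.
\]
Each $h_{i,m}$ depends only on coordinates within distance $m+1$ of $i$. Thus at most $C(1+m)^D$ values of $i$ contribute to a given component, and passing from partial derivatives to H\"older norms costs at most another such factor. Hence
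\[
\|p-q\|_{2a}\le C\sum_{m\ge L}(1+m)^{2D}e^{4a(m+1)-cm}.
\]
Fix $a=\min\{a_*,c/8\}$, and then $L$ so large that the right side is at most $\theta/2$. Theorem~\ref{thm:newton} gives $\|f_n\|_\infty\le d\,2^{-2^n}$, which proves the claim.
\end{proof}

\section{Necessity of mixing}
\label{sec:converse}

We have shown that (a), (d) and (e) are equivalent and imply (b). Clearly (b) implies (c). To complete the proof of Theorem~\ref{thm:main}, we now assume (c) and prove (a).

\textbf{Step 1: a covariance bound.} Let $f$ be smooth with $\|\nabla f\|_{2a}\le\theta$, and let $\cP\phi=f-\nu(f)$. For $|s|\le1$, the source proportional to $e^{sf}\nu$ has first map $\Id+s\nabla\phi$. By (c), $\det(I+s\nabla^2\phi)$ never vanishes. All eigenvalues of $\nabla^2\phi$ thus lie in $(-1,1)$, and in particular $|\partial_i^2\phi|\le1$.

The function $\partial_i\phi$ has a zero on every circle in the $i$th direction, so $|\partial_i\phi|\le1$. By scaling and integration by parts, for all smooth $f$ and $G$,
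\begin{equation}\label{eq:cov}
|\Cov_\nu(f,G)|=|\nu(\nabla\phi\cdot\nabla G)|\le\theta^{-1}\|\nabla f\|_{2a}\sum_i\|\partial_iG\|_\infty .
\end{equation}

\textbf{Step 2: functions of one coordinate.} For each $j$, let $F_j=F_j(x_j)$ have mean zero and variance one under $\nu$. Set
\[
G_j(x)=\int F_j(x_j)\,\pi_j^{\{j\}}(x)\,dx_j .
\]
The first part of Lemma~\ref{lem:marg} does not use (a). It gives $\int|F_j|\,dx_j\le e^M$, and it bounds the partial derivatives of $G_j$ up to order $3$. Also, $G_j$ depends only on coordinates within distance $r$ of $j$. Hence $\|\nabla\sum_j\pm G_j\|_{2a}\le C$ for all choices of signs. Applying \eqref{eq:cov} with $G=G_k$ gives
\[
\sum_j|\Cov_\nu(G_j,G_k)|\le C .
\]

If $|j-k|>r$, integrating out $x_j$ and then $x_k$ shows that $\Cov_\nu(F_j,F_k)=\Cov_\nu(G_j,G_k)$. Each row has boundedly many other covariances, all at most $1$ in absolute value. The covariance matrix of $(F_j)$ thus has bounded absolute row sums, and its operator norm is at most a constant $C_0\ge1$. By duality,
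\[
\sum_j\Cov_\nu(F,F_j)^2\le C_0\Var_\nu(F)
\]
for every $F$. Choose $F_j$ proportional to $\nu(F\mid x_j)-\nu(F)$ whenever this is nonzero. We obtain
\begin{equation}\label{eq:si}
\sum_{j\in\Lambda}\Var_\nu\big(\nu(F\mid x_j)\big)\le C_0\Var_\nu(F)\qquad\text{for all }\nu\in\cF .
\end{equation}

\textbf{Step 3: random conditioning.} Fix $\nu\in\cF$ and a smooth $F$. Let $V_m$ be the average of $\int\Var_{\nu_U^x}(F)\,\nu(dx)$ over all $U\subset\Lambda$ of size $m$. Then $V_d=\Var_\nu(F)$. Apply \eqref{eq:si} to $\nu_U^x$ and use the law of total variance. This gives
\begin{equation}\label{eq:down}
V_{m-1}\ge(1-C_0/m)V_m .
\end{equation}

Join two sites when their distance is at most $r$. There is $C_2\ge1$ such that each site lies in at most $C_2^k$ connected sets of size $k$. Put $\beta=(2C_2e^M)^{-1}$ and $m=\lfloor\beta d\rfloor$.

A measure satisfying \eqref{eq:local} on $k$ sites has log density of oscillation at most $Mk$. By comparison with $\lambda$, its Poincar\'e constant is at most $e^{Mk}$. This settles the case $m<2C_0$, in which $d$ is bounded. Otherwise, \eqref{eq:down} yields
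\[
V_m\ge\exp\Big(-2C_0\sum_{k=m+1}^d\frac1k\Big)V_d\ge(\beta/2)^{2C_0}V_d .
\]

The measure $\nu_U^x$ is a product over the connected components of $U$. Let $k_i(U)$ be the size of the component containing $i$. Tensorization gives
\[
\int\Var_{\nu_U^x}(F)\,\nu(dx)\le\sum_{i\in U}e^{Mk_i(U)}\,\nu\big((\partial_iF)^2\big).
\]
A fixed set of size $k$ lies in a uniformly random $U$ of size $m$ with probability at most $\beta^k$. Averaging over $U$, we find
\[
V_m\le\sum_{k\ge1}(C_2e^M\beta)^k\,\nu(|\nabla F|^2)=\nu(|\nabla F|^2).
\]
Thus $\Var_\nu(F)\le(2/\beta)^{2C_0}\nu(|\nabla F|^2)$. This proves (a) and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}

For the lattice models considered here, strong mixing is exactly the condition under which SCONE has a basin of fixed size per coordinate. We close with two consequences and the limits of the result.

\textbf{Updating a map:} Theorem~\ref{thm:newton} assumes nothing about how the source was produced. Suppose that an existing transport has a small score error in the norm $\|\cdot\|_{2a}$, perhaps because all interactions in the target have since changed slightly. Its total variation error may be close to one. Even so, SCONE corrects it to an exact transport, and increases its Lipschitz constant by a factor of at most $1+O(\epsilon)$, uniformly in $d$.

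\textbf{The whole spectrum:} With $\Psi$ as in (d), the map $F\mapsto F\circ\Psi$ is an isometry of $L^2(\nu)$ onto $L^2(\lambda)$. It changes the Dirichlet form by a bounded factor in both directions. The min--max argument of \citet{milman} then shows that the $k$th eigenvalues of $-\cP$ and $-\Delta$ agree up to a constant factor, uniformly in $k$ and $d$. A uniform lower bound on the spectral gaps in a model therefore determines every eigenvalue up to a constant factor.

\textbf{Limitations:} We count exact solves of a PDE in $d$ variables and have not bounded the cost of a discretization. The equivalence concerns families closed under conditioning, so it does not exclude a good basin for a target with some badly mixing conditionals. Compactness of the spins is used throughout. For real-valued spins the score error can be unbounded, and different norms would be needed.

\begin{thebibliography}{99}
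\bibitem[Anari et~al.(2020)]{alo} N.~Anari, K.~Liu, and S.~Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{FOCS}, 2020.
\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Caffarelli(2000)]{caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem[Cannarsa and Da~Prato(1996)]{cdp} P.~Cannarsa and G.~Da Prato. Infinite-dimensional elliptic equations with H\"older-continuous coefficients. \emph{Adv. Differential Equations}, 1, 1996.
\bibitem[Chandramoorthy et~al.(2023)]{csm} N.~Chandramoorthy, F.~Sch\"afer, and Y.~Marzouk. Score operator Newton transport. arXiv:2305.09792, 2023.
\bibitem[Chen et~al.(2021)]{clv} Z.~Chen, K.~Liu, and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC}, 2021.
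\bibitem[Conforti and Eichinger(2025)]{ce} G.~Conforti and K.~Eichinger. A coupling approach to Lipschitz transport maps. arXiv:2502.01353, 2025.
\bibitem[Cui et~al.(2024)]{clt} T.~Cui, S.~Liu, and X.~T. Tong. Stein's method for marginals on large graphical models. arXiv:2410.11771, 2024.
\bibitem[Dobrushin and Shlosman(1987)]{ds} R.~L. Dobrushin and S.~B. Shlosman. Completely analytical interactions: constructive description. \emph{J. Stat. Phys.}, 46, 1987.
\bibitem[Fathi et~al.(2024)]{fms} M.~Fathi, D.~Mikulincer, and Y.~Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations}, 63, 2024.
\bibitem[Kim and Milman(2012)]{km} Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354, 2012.
\bibitem[L\"uscher(2010)]{luscher} M.~L\"uscher. Trivializing maps, the Wilson flow and the HMC algorithm. \emph{Comm. Math. Phys.}, 293, 2010.
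\bibitem[Milman(2018)]{milman} E.~Milman. Spectral estimates, contractions and hypercontractivity. \emph{J. Spectr. Theory}, 8, 2018.
\bibitem[Moser(1961)]{moser} J.~Moser. A new technique for the construction of solutions of nonlinear differential equations. \emph{Proc. Natl. Acad. Sci. USA}, 47, 1961.
\bibitem[Shenfeld(2022)]{shenfeld} Y.~Shenfeld. Exact renormalization groups and transportation of measures. arXiv:2205.01642, 2022.
\bibitem[Spantini et~al.(2018)]{sbm} A.~Spantini, D.~Bigoni, and Y.~Marzouk. Inference via low-dimensional couplings. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem[Spinka(2020)]{spinka} Y.~Spinka. Finitary codings for spatial mixing Markov random fields. \emph{Ann. Probab.}, 48, 2020.
\bibitem[Stroock and Zegarli\'nski(1992)]{sz} D.~W. Stroock and B.~Zegarli\'nski. The equivalence of the logarithmic Sobolev inequality and the Dobrushin--Shlosman mixing condition. \emph{Comm. Math. Phys.}, 144, 1992.
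\bibitem[Vecchia(1988)]{vecchia} A.~V. Vecchia. Estimation and model identification for continuous spatial processes. \emph{J. R. Stat. Soc. B}, 50, 1988.
\end{thebibliography}

\appendix
\section{A product example}
\label{app:product}

Let $\nu=\lambda$ and $\mu\propto\exp(\tau\sum_i\cos2\pi x_i)$. Fix $\tau>0$ small enough that $\mu$ lies in the basin of Theorem~\ref{thm:newton} for every $d$. The iteration acts on each coordinate separately, so $f_n(x)=\sum_ig_n(x_i)$ for a function $g_n$ on $\T$.

Put $u_n=g_n-\int g_n$ and $\omega_n=\osc g_n$. The one-dimensional update satisfies $v_n'=u_n$ with $|u_n|\le1/2$, and
\[
g_{n+1}\circ(\Id+v_n)=\int g_n+u_n-\log(1+u_n).
\]
The function $u_n$ has a zero, and $\|u_n\|_\infty\ge\omega_n/2$. Since $u-\log(1+u)\ge u^2/4$ for $|u|\le1/2$, we get $\omega_{n+1}\ge\omega_n^2/16$. As $\omega_0=2\tau$,
\[
\|f_n\|_\infty\ge d\,\omega_n/2\ge8d\,(\tau/8)^{2^n}.
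\]
Reaching $\|f_n\|_\infty\le\eta$ therefore requires $n\ge\log_2\log_2(d/\eta)-\log_2\log_2(8/\tau)$.

\end{document}
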